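\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{Var}

\title{Optimal sample sizes and polylogarithmic-time computation for exact inference in randomized experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly how many subjects are needed to detect a given average effect on a binary outcome, when both error probabilities must be controlled for every configuration of potential outcomes. The answer is an explicit inequality between binomial quantiles. It is necessary for every design and test, including stratified and adaptive ones. It is sufficient for a single design and confidence bound, simultaneously for all margins and all target powers of at least one half. For outcomes in a bounded interval, the same test of a nonpositive effect remains exact, and its worst-case power is optimal up to $o(1/n)$. We then study the permutation intervals of Rigdon and Hudgens in balanced experiments. We give a finite-sample power guarantee, and show that these intervals are nearly optimal in the worst case but can be arbitrarily inefficient for rare outcomes. Finally, we compute them, up to a tolerance $\eps$ in the level, in time polynomial in $\log n$ and $\log(1/\eps)$. The algorithm of Aronow, Chang, and Lopatto uses $O(n\log n)$ permutation tests.
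\end{abstract}

\section{Introduction}\label{s:introduction}

Randomization allows an experimenter to make confidence statements about an average causal effect without a model for the outcomes. When the outcome is binary, these statements can be exact, in the sense that they hold at every sample size \cite{RH15,LD16,ACL25}. An experimenter who intends to use them faces a question before any data are collected: how many subjects are needed? This article answers the question, both for the best possible experiment and for the permutation intervals now in use. We first describe the statistical problem and then present our results.

\subsection{Statistical Background}

Each of $n$ subjects has fixed potential outcomes $y_i(1)$ under treatment and $y_i(0)$ under control, and only one of them is observed. The estimand is the sample average treatment effect
\[
\tau(\bs y)=\frac1n\sum_{i=1}^n\big(y_i(1)-y_i(0)\big).
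\]
We want to declare the effect positive with probability at most $\alpha$ whenever $\tau\le0$, and with probability at least $1-\beta$ whenever $\tau\ge\delta$.

Let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution. If the event rate is unknown, the usual normal approximation recommends $(z_\alpha+z_\beta)^2/\delta^2$ subjects. Asymptotic calculations of this kind are also available for fixed potential outcomes \cite{BLD24}. They guarantee neither error probability at a given $n$. They also do not say whether exactness costs additional subjects, or whether a better design could save some.

For exact procedures, the obstacle is that power depends on the joint distribution of the potential outcomes, which the data do not identify. Aronow, Chang, and Lopatto \cite[Section 8]{ACL25} ask for an efficient and rigorous sample size calculation for the permutation intervals of \cite{RH15}. They also ask whether efficient inference is possible for bounded outcomes, how the permutation intervals behave for large $n$, and how quickly these intervals can be computed. Our results bear on all four questions.

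\subsection{Main Results}

Let $S_r$ be a sum of $r$ independent fair signs, and let $U$ be independent and uniform on $(-1,1)$. Define
\begin{equation}\label{e:F}
F_r(x)=\P(S_r+U>x),\qquad F_r\big(x_r(\alpha)\big)=\alpha .
\end{equation}
Thus $x_r(\alpha)$ is a linearly interpolated binomial quantile. Our main result, Theorem~\ref{t:main}, states that for $\alpha,\beta\le1/2$, some experiment with binary outcomes distinguishes $\tau\le j/n$ from $\tau\ge k/n$ with error probabilities $\alpha$ and $\beta$ if and only if
\begin{equation}\label{e:main}
k-j\ \ge\ x_{n-|j|}(\alpha)+x_{n-|k|}(\beta).
\end{equation}
The experiment may use covariates, and may choose each assignment after seeing the earlier outcomes. None of this helps in the worst case. Whenever \eqref{e:main} holds, it suffices to assign treatment by fair coin flips and report one explicit confidence bound, which does not depend on $j$, $k$, or $\beta$. For $\alpha=0.025$, $\beta=0.2$, and large $n$, the smallest detectable effect is slightly below the one given by the normal approximation.

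Next, we allow arbitrary outcomes in $[0,1]$. The same test of $\tau\le0$ has level $\alpha$ for every $n$, with no correction. Its worst-case power differs from the binary optimum by $o(1/n)$, which is less than the value of one subject (Theorem~\ref{t:bounded}).

We then turn to permutation intervals under balanced complete randomization. We identify a most dispersed potential outcome table, and obtain a power guarantee that involves only two permutation distributions (Theorem~\ref{t:power}). In the worst case, the smallest effect these intervals detect is within $O(1/n)$ of the optimum. However, they are too long by a constant factor when the event rate lies outside $[1/4,3/4]$, and this factor is unbounded as the event becomes rare (Proposition~\ref{p:rare}). For such rates, their coverage does not approach the nominal level, even when the treatment has no effect on anyone.

Finally, the data in this problem are four counts, which occupy $O(\log n)$ bits. An algorithm that uses $n\log n$ permutation tests is therefore exponential in the length of its input. We give a polynomial one for balanced experiments (Theorem~\ref{t:fast}). It returns an interval that lies between the permutation intervals at levels $\alpha$ and $\alpha-\eps$, and its running time depends polynomially on $\log(1/\eps)$.

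\subsection{Outline}

Section~\ref{s:prelim} fixes notation and reviews previous work. Section~\ref{s:optimal} gives the optimal experiment, and Section~\ref{s:bounded} extends it to bounded outcomes. Section~\ref{s:power} treats the power of the permutation intervals, and Section~\ref{s:fast} treats their computation. Section~\ref{s:open} lists open problems. Appendices A through D contain the proofs for Sections 3 through 6.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}

Outcomes are binary except in Section~\ref{s:bounded}. A \emph{table} is a vector $\bs y$ of potential outcome pairs. Its count vector is $\bs v=(v_{11},v_{10},v_{01},v_{00})$, where $v_{ab}$ is the number of subjects with $(y_i(1),y_i(0))=(a,b)$. We write $Z_i\in\{0,1\}$ for the assignment of subject $i$ and $Y_i=y_i(Z_i)$ for the observed outcome. Set
\[
\xi_i=2Z_i-1,\qquad c_i=y_i(1)+y_i(0)-1 .
\]
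Checking the two values of each $\xi_i$ gives the identity
\begin{equation}\label{e:identity}
\sum_{i=1}^n\xi_i(2Y_i-1)=n\tau(\bs y)+\sum_{i=1}^nc_i\xi_i .
\end{equation}
We write $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$.

\begin{definition}\label{d:experiment}
An \emph{experiment} proceeds in $n$ steps. At each step, it selects a subject who has not yet been used, assigns that subject to an arm, and observes the outcome. At the end, it rejects or accepts. Every choice may depend on the subject labels, the earlier observations, and a random seed whose law does not depend on $\bs y$.
\end{definition}

Fixed covariates are functions of the labels, so this definition includes stratification, matching, and rerandomization. It also includes early stopping, since later outcomes may be ignored.

In a \emph{balanced} experiment, $n=2m$ and a uniformly random set of $m$ subjects is treated. Let $T$ be the difference in the observed means. The left side of \eqref{e:identity} then equals $nT$, which is an even integer, and
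\[
nT=n\tau+W_{\bs v},\qquad W_{\bs v}=\sum_{i=1}^nc_i\xi_i .
\]
The law of $W_{\bs v}$ is symmetric. It depends only on the numbers
\[
u=v_{11},\qquad e=v_{10}+v_{01},\qquad d=v_{00}
\]
of subjects with $c_i=1,0,-1$, and it is unchanged if $u$ and $d$ are exchanged. We have $W_{\bs v}\equiv e \pmod 2$ and
\begin{equation}\label{e:variance}
\var(W_{\bs v})=\frac n{n-1}\Big(u+d-\frac{(u-d)^2}n\Big).
\end{equation}
By the Berry--Esseen theorem for sampling without replacement \cite{Hog78}, there is an absolute constant $C$ such that
\begin{equation}\label{e:BE}
\sup_x\big|\P(W_{\bs v}\le x\sigma)-\Phi(x)\big|\le C/\sigma\qquad\text{if }\sigma^2=\var(W_{\bs v})>0 .
\end{equation}

\subsection{Previous Work}

\subsubsection{Permutation Intervals}

Fix the data from a balanced experiment. A count vector is \emph{possible} if it comes from a table that agrees with the observed outcomes. Its permutation $p$-value is
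\[
p(\bs v)=\P\big(|W_{\bs v}|\ge|nT-n\tau(\bs v)|\big),
\]
with $T$ held at its observed value. Let $P(k)$ be the largest $p(\bs v)$ among possible $\bs v$ with $n\tau(\bs v)=k$, or zero if there is none. The interval $\mathcal I_\alpha$ of Rigdon and Hudgens \cite{RH15} is the convex hull of $\{k/n:P(k)\ge\alpha\}$. It covers $\tau$ with probability at least $1-\alpha$.

The number of permutation tests needed to find $\mathcal I_\alpha$ was reduced from $O(n^4)$ to $O(n^2)$ by Li and Ding \cite{LD16}, and to $O(n\log n)$ in \cite{ACL25}. Zhang \cite{Zha26} obtained $O(\log n)$ tests and $O(n\log^2n)$ time for the analogous intervals under fair coin flips and matched pairs. Those arguments use independence and do not cover complete randomization. We need the following facts.

\begin{lem}[{\cite[Theorem A.4]{LD16}, \cite[Lemma 3.1]{ACL25}}]\label{l:interval}
For each $\alpha\in(0,1)$, the set $\{k:P(k)\ge\alpha\}$ consists of consecutive integers and contains $nT$.
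\end{lem}

\begin{lem}[{\cite[Theorem 1]{LD16}}]\label{l:possible}
Let $n_{zy}$ be the number of subjects with $Z_i=z$ and $Y_i=y$. A count vector $\bs v$ is possible if and only if
\begin{multline*}
\max(0,\ n_{11}-v_{10},\ v_{11}-n_{01},\ v_{11}+v_{01}-n_{10}-n_{01})\\
\le\min(v_{11},\ n_{11},\ v_{11}+v_{01}-n_{01},\ n-v_{10}-n_{01}-n_{10}).
\end{multline*}
\end{lem}

\begin{lem}[{\cite[Lemma 4.2]{ACL25}}]\label{l:ACL}
Suppose $\min(v_{10},v_{01})\ge1$ and $\max(v_{10},v_{01})\ge2$, and let $\bs v'=\bs v+(1,-1,-1,1)$. Then $\P(|W_{\bs v'}|\ge t)\ge\P(|W_{\bs v}|\ge t)$ for all $t$.
\end{lem}

Sudijono, Dobriban, and Tchetgen Tchetgen \cite[Theorem 2.1]{SDT26b} proved that Fisher's one-sided exact test is valid for $\tau\le0$ in balanced experiments, at every level up to $1/2$. We use that test as a point of comparison.

\subsubsection{Optimal Designs and Tail Bounds}

The closest precursor of Theorem~\ref{t:main} is \cite{SDT26a}, which studies minimax estimation of $\tau$ over designs and estimators, and finds that Bernoulli randomization is optimal. See also \cite{AL26} on unbiased estimation. Our lower bound uses a reduction of the same kind, in which a symmetric prior makes the choice of arm irrelevant. Symmetric least favorable priors also appear in the theory of treatment choice \cite{Sto09}. For testing, it turns out that the least favorable priors can be written down for every $n$.

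For bounded outcomes, exact inference is available from concentration inequalities \cite{SBF26,Fre26}. In place of an exponential bound, we use a comparison that is an equality for binary outcomes. It is a smoothed form of an inequality of Dzindzalieta, Ju\v skevi\v cius, and \v Sileikis \cite{DJS12}, who bounded the tail of a weighted sum of signs by that of a simple random walk and connected this problem to extremal set theory.

\section{Optimal Experiments}\label{s:optimal}

\begin{alg}\label{a:coin}
The input is $\alpha\in(0,1/2]$, and the output is a lower confidence bound $L^*$.
\begin{enumerate}
\item Assign the subjects by independent fair coin flips.
\item Draw $U$ uniformly from $(-1,1)$, and set $X=\sum_{i=1}^n\xi_i(2Y_i-1)+U$.
\item For integers $-n\le j\le n$, let $t_j=j+x_{n-|j|}(\alpha)$. Return $L^*=j/n$ for the smallest $j$ with $X\le t_j$, or $L^*=1$ if there is none.
\end{enumerate}
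\end{alg}

Apart from $U$, the statistic $X/n$ is the Horvitz--Thompson estimator with outcomes centered at $1/2$. The variable $U$ breaks ties, as is usual for optimal tests with discrete data. Replacing it by $-1$ gives a conservative bound that requires no extra randomness. The thresholds $t_j$ are nondecreasing, so binary search finds $L^*$ from $O(\log n)$ binomial probabilities.

\begin{thm}\label{t:main}
Fix integers $-n\le j<k\le n$ and $\alpha,\beta\in(0,1/2]$. The following are equivalent.
\begin{enumerate}
\item Some experiment rejects with probability at most $\alpha$ for every table with $\tau\le j/n$, and with probability at least $1-\beta$ for every table with $\tau\ge k/n$.
\item The experiment that runs Algorithm~\ref{a:coin} and rejects when $L^*>j/n$ has this property.
\item The inequality $k-j\ge x_{n-|j|}(\alpha)+x_{n-|k|}(\beta)$ holds.
\end{enumerate}
Moreover, $\P\big(L^*\le\tau(\bs y)\big)\ge1-\alpha$ for every table $\bs y$.
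\end{thm}

The proof is in Appendix~\ref{a:optimal}, and we describe the idea here. Say that subject $i$ \emph{agrees} if $Y_i=Z_i$. A subject helped by the treatment always agrees, and a harmed subject never does. If an unaffected subject's outcome is determined by a fair coin, then that subject agrees with probability one half in either arm. Against such populations, every design reveals the same information. Conversely, assignment by coin flips makes every population behave in this way.

Taking $j=0$ solves the sample size problem: $n$ subjects suffice to detect every effect of at least $\delta$ exactly when \eqref{e:main} holds with $k=\lceil n\delta\rceil$. Negative values of $j$ correspond to noninferiority trials.

\begin{cor}\label{c:mde}
Fix $\alpha,\beta\in(0,1/2)$. The smallest $k$ for which the conditions of Theorem~\ref{t:main} hold with $j=0$ is
\[
k_n^*=\Big\lceil(z_\alpha+z_\beta)\sqrt n-\tfrac12z_\beta(z_\alpha+z_\beta)+o(1)\Big\rceil .
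\]
\end{cor}

For $\alpha=0.025$ and $\beta=0.2$, the subtracted constant is about $1.18$. Hence $k_n^*/n$ is eventually smaller than the normal approximation $(z_\alpha+z_\beta)/\sqrt n$. The gain is the finite population variance reduction noted by Robins \cite{Rob88}: an effect of $k/n$ forces at least $k$ subjects to contribute no noise.

\section{Bounded Outcomes}\label{s:bounded}

In this section, the potential outcomes are arbitrary numbers in $[0,1]$. We use the design and statistic of Algorithm~\ref{a:coin} without change, and reject when $X>x_n(\alpha)$. Let
\[
\pi_{n,k}=1-F_{n-k}\big(k-x_n(\alpha)\big).
\]
When $\pi_{n,k}\ge1/2$, it is the optimal worst-case power against $\tau\ge k/n$ for binary outcomes.

\begin{thm}\label{t:bounded}
Fix $\alpha\in(0,1/2]$, and consider tables with entries in $[0,1]$.
\begin{enumerate}
\item For every $n$ and every table with $\tau\le0$, we have $\P\big(X>x_n(\alpha)\big)\le\alpha$.
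\item If $k=k_n$ are integers with $k/\sqrt n\to h\in(z_\alpha,\infty)$, then
\[
\inf_{\tau(\bs y)\ge k/n}\P\big(X>x_n(\alpha)\big)=\pi_{n,k}-o(1/n).
\]
No experiment of level $\alpha$ for $\tau\le0$ has worst-case power greater than $\pi_{n,k}$.
\end{enumerate}
\end{thm}

On this scale, adding one subject changes the normal approximation to the power by an amount of order $1/n$. The Berry--Esseen theorem would give only an error of order $n^{-1/2}$, and would not give the first claim.

By \eqref{e:identity}, the variable $X-n\tau$ is a weighted sum of signs plus $U$. For $\bs w\in[0,1]^N$ and independent fair signs $\xi_i$, define
\[
G_{\bs w}(x)=\P\Big(\sum_{i=1}^Nw_i\xi_i+U>x\Big).
\]
The theorem follows from two comparisons, proved in Appendix~\ref{a:bounded}. The first uses the number of weights, and the second uses only their sum.

\begin{prop}\label{p:count}
For all $\bs w\in[0,1]^N$ and $x\ge0$, we have $G_{\bs w}(x)\le F_N(x)$.
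\end{prop}

\begin{prop}\label{p:sum}
Fix $0<a<b$. As the integer $r$ tends to infinity, $G_{\bs w}(x)\le F_r(x)+o(1/r)$, uniformly over $x\in[a\sqrt r,b\sqrt r]$, all $N$, and all $\bs w\in[0,1]^N$ with $\sum_iw_i\le r$.
\end{prop}

\section{Power of the Permutation Intervals}\label{s:power}

We return to binary outcomes and consider balanced experiments. We use $\mathcal I_{2\alpha}$, so that $\alpha\in(0,1/2)$ still denotes a one-sided level. For odd $k$ with $1\le k<n$, let $W^{(k)}=W_{\bs v}$ for
\[
\bs v=\Big(\frac{n-k+1}2,\ k,\ 0,\ \frac{n-k-1}2\Big).
\]
The proofs for this section are in Appendix~\ref{a:power}.

\begin{lem}\label{l:dispersed}
Suppose $k\ge1$ and $v_{10}+v_{01}$ are odd, and $v_{10}+v_{01}\ge k$. Then $\P(W_{\bs v}\ge t)\le\P(W^{(k)}\ge t)$ for all $t>0$.
\end{lem}

Parity matters here. For $n=6$, we have $\P(W_{\bs v}\ge2)=7/20$ at $\bs v=(3,2,0,1)$, but only $6/20$ at $(2,2,0,2)$, although the latter table has larger variance.

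\begin{thm}\label{t:power}
Let $t^*$ be the smallest positive even integer with $\P(W^{(1)}\ge t^*-1)<\alpha$. Let $k$ be odd, with $t^*-1\le k<n$. For every table with $\tau\ge k/n$,
\begin{equation}\label{e:power}
\P\big(\mathcal I_{2\alpha}\subset(0,1]\big)\ \ge\ 1-\P\big(W^{(k)}\ge k+2-t^*\big).
\end{equation}
\end{thm}

To certify that $n$ subjects detect every effect of at least $\delta$, take the largest odd $k\le\lceil n\delta\rceil$ and evaluate \eqref{e:power}. No search over tables is needed. By Lemma~\ref{l:evaluate} below, each probability can be evaluated in polylogarithmic time.

For fixed $\alpha$ and $\beta<1/2$, equations \eqref{e:variance} and \eqref{e:BE} give $t^*=z_\alpha\sqrt n+O(1)$. They also show that the right side of \eqref{e:power} reaches $1-\beta$ at some $k=(z_\alpha+z_\beta)\sqrt n+O(1)$. By Corollary~\ref{c:mde}, this is within $O(1)$ of the optimum over all experiments.

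The worst case has an event rate near one half. At other rates, one would hope to need fewer subjects. The next result shows how much of this gain the permutation intervals realize. Define
\[
V(p)=\begin{cases}4p(1-p),&1/4\le p\le3/4,\\[2pt] \tfrac14+2\min(p,1-p),&\text{otherwise.}\end{cases}
\]

\begin{prop}\label{p:rare}
Consider balanced experiments with $v_{01}=0$, $v_{11}/n\to p\in(0,1)$, and $\sqrt n\,\tau\to h\in[0,\infty)$. The endpoints of $\mathcal I_{2\alpha}$ are $T\pm z_\alpha\sqrt{V(p)/n}+o_{\P}(n^{-1/2})$. With $\sigma_p^2=4p(1-p)$,
\[
\P(\tau\in\mathcal I_{2\alpha})\to2\Phi\Big(\frac{z_\alpha\sqrt{V(p)}}{\sigma_p}\Big)-1,\qquad
\P\big(\mathcal I_{2\alpha}\subset(0,1]\big)\to\Phi\Big(\frac{h-z_\alpha\sqrt{V(p)}}{\sigma_p}\Big).
\]
\end{prop}

For $p<1/4$, we have $V(p)-\sigma_p^2=(2p-\tfrac12)^2>0$. The convergence to nominal coverage predicted in \cite[Section 8]{ACL25} therefore holds for these tables exactly when $p\in[1/4,3/4]$. The excess length comes from tables that are possible but implausible, in which many subjects with outcome $0$ would have had outcome $1$ in the other arm.

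At $p=0.08$, a nominal $95\%$ interval has limiting coverage $0.979$. The predicted lengths are $0.18$ for $n=200$ and $0.08$ for $n=1000$, which are the median lengths reported in \cite[Table 2]{ACL25}. Fisher's test has limiting power $\Phi(h/\sigma_p-z_\alpha)$. At $p=0.01$ and power $0.8$, the $95\%$ permutation interval asymptotically needs about $4.5$ times as many subjects as that test.

\section{Computation}\label{s:fast}

\begin{thm}\label{t:fast}
There is a deterministic algorithm that takes the observed counts from a balanced experiment and rational numbers $0<\eps<\alpha<1$, and returns an interval $\mathcal J$ with
\[
\mathcal I_\alpha\subset\mathcal J\subset\mathcal I_{\alpha-\eps}.
\]
It evaluates $O\big(\log^2n\,\log(n/\eps)\big)$ permutation $p$-values. Its total number of bit operations is polynomial in $\log n$ and the bit lengths of $\alpha$ and $\eps$.
\end{thm}

The interval $\mathcal J$ has coverage at least $1-\alpha$ for every $\eps$. At most $n+1$ of the values $P(k)$ are nonzero, so $\mathcal J=\mathcal I_\alpha$ unless $\alpha$ lies in a set of measure at most $(n+1)\eps$. Taking $\eps=n^{-10}$, for example, keeps the running time polylogarithmic. This is a statement about complexity, and we have not tuned the algorithm for practical use.

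As in \cite{ACL25}, we use binary search over $k$, and Lemma~\ref{l:ACL} reduces each step to $O(n)$ tables. These tables lie on a bounded number of arithmetic progressions. The new observation is that we do not need to test them all. Along a progression, the $p$-value is a linear combination of bounded real exponentials, and is therefore very close to a piecewise polynomial of low degree.

\begin{lem}\label{l:interpolate}
Let $\bs v(i)=\bs v(0)+i\bs\Delta$, for $0\le i\le\ell$, be count vectors with the same value of $\tau$, where $\bs\Delta\ne\bs0$ has even entries. Let $B\subset\{1,\dots,\ell-1\}$ be a set of consecutive integers whose diameter is at most half its distance from $\{0,\ell\}$. If a polynomial $q$ of degree less than $D$ equals $p(\bs v(i))$ at $D$ points of $B$, then
\[
\big|p(\bs v(i))-q(i)\big|\le(2n+1)^3\,2^{-D}\qquad\text{for all }i\in B.
\]
\end{lem}

A similar approximation makes each test fast.

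\begin{lem}\label{l:evaluate}
For any count vector $\bs v$ and integer $t$, the probability $\P(|W_{\bs v}|\ge t)$ can be computed to within $2^{-b}$ in time polynomial in $\log n$ and $b$.
\end{lem}

Both lemmas and the theorem are proved in Appendix~\ref{a:fast}.

\section{Open Problems}\label{s:open}

First, Theorem~\ref{t:main} concerns the worst case over event rates. If power is required only at a specified rate far from one half, the two arms are no longer equally informative under the natural priors, and we do not know the exact optimum. We also do not know the optimum when the target power is below one half.

Second, we have not shown that the $o(1/n)$ term in Theorem~\ref{t:bounded} can be removed. That theorem also treats only a null margin of zero and alternatives on the grid $n^{-1}\mathbb Z$.

Finally, our proof of Theorem~\ref{t:fast} requires equal arms. Otherwise, the exponentials in Lemma~\ref{l:interpolate} become complex, and Lemmas~\ref{l:interval} and~\ref{l:ACL} are unavailable. It would be interesting to know whether polylogarithmic time is possible for every allocation.

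\appendix

\section{Proofs for Section~\ref{s:optimal}}\label{a:optimal}

\subsection{Preliminary Results}

\begin{lem}\label{l:basic}
\begin{enumerate}
\item For $x\ge0$ and $w\in[0,1]$,
\[
F_r(x)\le\tfrac12\big(F_r(x-w)+F_r(x+w)\big)\le F_{r+1}(x).
\]
\item The variable $l+S_{n-|l|}$ is stochastically increasing in $l\in\{-n,\dots,n\}$.
\end{enumerate}
\end{lem}

\begin{proof}
The density $f$ of $S_r+U$ is even and nonincreasing on $[0,\infty)$. The middle expression has derivative $\frac12(f(x-w)-f(x+w))\ge0$ for almost every $w$. It equals $F_r(x)$ at $w=0$ and $F_{r+1}(x)$ at $w=1$. For the second claim, passing from $l$ to $l+1$ replaces a constant $-1$ by a sign if $l<0$, and replaces a sign by a constant $+1$ if $l\ge0$.
\end{proof}

The next lemma shows that $U$ removes the leading lattice error from the normal approximation. We allow unequal weights for later use.

\begin{lem}\label{l:normal}
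Suppose $N\to\infty$ and $\bs w\in[0,1]^N$ satisfies $\sum_i(1-w_i)=O(\sqrt N)$. With $\sigma^2=\sum_iw_i^2$,
\[
\sup_x\big|G_{\bs w}(x)-\bar\Phi(x/\sigma)\big|=o(N^{-1/2}).
\]
\end{lem}

\begin{proof}
Note that $\sigma^2\sim N$. The relevant characteristic function is $\psi(t)=t^{-1}\sin t\prod_i\cos(w_it)$. For fixed $M>1$, Esseen's smoothing inequality \cite[Section XVI.3]{Fel71} bounds the supremum by
\[
\frac1\pi\int_{-M}^M\big|\psi(t)-e^{-\sigma^2t^2/2}\big|\,\frac{dt}{|t|}+\frac C{M\sigma},
\]
where $C$ is absolute. For $|t|\le1$, the difference in the integrand is $O\big((t^2+Nt^4)e^{-\sigma^2t^2/2}\big)$, so this range contributes $O(1/N)$.

For $1\le|t|\le M$, let $s$ be the distance from $t$ to $\pi\mathbb Z$. At least half of the weights are within $O(N^{-1/2})$ of $1$. For these weights, the distance from $w_it$ to $\pi\mathbb Z$ is at least $s-C_MN^{-1/2}$. Since $\cos\theta\le e^{-\theta^2/2}$ for $|\theta|\le\pi/2$, and $|\sin t|\le s$,
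\[
|\psi(t)|\le s\exp\big(-N(s-C_MN^{-1/2})_+^2/4\big).
\]
This range therefore contributes $O_M(1/N)$. Let $N\to\infty$ and then $M\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

\begin{proof}
The number $t_j$ is the upper $\alpha$ quantile of $j+S_{n-|j|}+U$, so it is nondecreasing in $j$ by Lemma~\ref{l:basic}. For $j<n$, the event $L^*>j/n$ is therefore the event $X>t_j$.

Consider a table with $n\tau=l$, and let $r=v_{11}+v_{00}\le n-|l|$. Under Algorithm~\ref{a:coin}, identity \eqref{e:identity} shows that $X$ has the law of $l+S_r+U$. If $l\le j$, then $t_j-l\ge0$, and the two parts of Lemma~\ref{l:basic} give
\[
\P(X>t_j)=F_r(t_j-l)\le F_{n-|l|}(t_j-l)\le F_{n-|j|}(t_j-j)=\alpha .
\]
Taking $j=l$ proves the coverage statement, which is trivial when $l=n$.

Suppose (3) holds and $l\ge k$. Then $l-t_j\ge k-t_j\ge x_{n-|k|}(\beta)\ge0$. By symmetry and Lemma~\ref{l:basic},
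\[
\P(X\le t_j)=F_r(l-t_j)\le F_{n-|l|}(l-t_j)\le F_{n-|k|}(k-t_j)\le\beta .
\]
Thus (3) implies (2), which implies (1).

It remains to show that (1) implies (3). For $-n\le l\le n$, define a prior $\Pi_l$ on tables as follows. Choose $|l|$ subjects uniformly at random. Give them the pair $(1,0)$ if $l>0$, and $(0,1)$ if $l<0$. Give each remaining subject $(1,1)$ or $(0,0)$, independently and with equal probability. Every table drawn from $\Pi_l$ has $n\tau=l$.

Fix any experiment and condition on its seed, so that it is deterministic. Let $A_i=\one\{Y_i=Z_i\}$. The arm and $A_i$ determine $Y_i$. By induction on the steps, each vector $\bs a\in\{0,1\}^n$ thus determines a complete run of the experiment, including an assignment $\bs z(\bs a)$ and a decision. The event $\bs A=\bs a$ occurs if and only if
\[
\one\big\{y_i(z_i(\bs a))=z_i(\bs a)\big\}=a_i\qquad\text{for all }i .
\]
For any fixed assignment, these indicators equal $\one\{l>0\}$ on the chosen subjects and are independent fair bits on the others. Hence, under $\Pi_l$, the vector $\bs A$ is independent of the seed, and its law does not depend on the experiment. With $R=\sum_ia_i$, this law is
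\[
\P_l(\bs A=\bs a)=\frac{2^{|l|-n}}{\binom n{|l|}}\times
\begin{cases}\binom Rl,&l\ge0,\\[3pt] \binom{n-R}{|l|},&l\le0.\end{cases}
\]
In particular, $2\sum_iA_i-n$ has the law of $l+S_{n-|l|}$.

The ratio $\P_k/\P_j$ is a nondecreasing function of $R$ wherever it is defined, allowing the value $+\infty$. By the Neyman--Pearson lemma, a most powerful level $\alpha$ test of $\P_j$ against $\P_k$ rejects for large $R$, with randomization at the boundary. The test that rejects when $2R-n+U>t_j$ has this form and has size exactly $\alpha$. Its power is
\begin{equation}\label{e:upper}
F_{n-|k|}(t_j-k)=1-F_{n-|k|}(k-t_j).
\end{equation}

An experiment of level $\alpha$ for every table with $n\tau=j$ has level $\alpha$ under $\Pi_j$. Its average power under $\Pi_k$, and hence its worst-case power, is at most \eqref{e:upper}. So (1) requires $F_{n-|k|}(k-t_j)\le\beta$, which is (3).
\end{proof}

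\subsection{Proof of Corollary~\ref{c:mde}}

\begin{proof}
Lemma~\ref{l:normal} with unit weights gives $x_r(\alpha)=z_\alpha\sqrt r+o(1)$, and likewise for $\beta$. For $k=(z_\alpha+z_\beta)\sqrt n+O(1)$, we obtain
\[
x_n(\alpha)+x_{n-k}(\beta)=(z_\alpha+z_\beta)\sqrt n-\tfrac12z_\beta(z_\alpha+z_\beta)+o(1).
\]
The left side is nonincreasing in $k$ by Lemma~\ref{l:basic}, and the claim follows.
\end{proof}

\section{Proofs for Section~\ref{s:bounded}}\label{a:bounded}

Throughout this appendix, the $\xi_i$ are independent fair signs and $S=\sum_iw_i\xi_i$.

\subsection{Proof of Proposition~\ref{p:count}}

The \emph{boundary} of $\mathcal A\subset\{0,1\}^N$ is the set of points outside $\mathcal A$ that differ from a point of $\mathcal A$ in one coordinate. Harper's theorem \cite{Har66} states that, among sets of a given size, the boundary is smallest for an initial segment of the simplicial order. This order sorts points by their number of ones, and breaks ties lexicographically with ones first. We use the following standard consequence.

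\begin{lem}\label{l:harper}
Let $N\ge1$ and $M=\binom N{\lfloor N/2\rfloor}$. If $2^{N-1}-M<|\mathcal A|\le2^{N-1}$, then the boundary of $\mathcal A$ has at least $M$ points.
\end{lem}

\begin{proof}
We may assume that $\mathcal A$ is an initial segment. Let $2h+1$ be the largest odd integer not exceeding $N$. Define the height of a point as the number of ones among its last $2h+1$ coordinates. There are $M$ points of height $h$. The sets of points of height less than $h$ and of height at most $h$ are initial segments, of sizes $2^{N-1}-M$ and $2^{N-1}$. So $\mathcal A$ strictly contains the first and is contained in the second.

Every point of height $h$ lies in $\mathcal A$ or is adjacent to it. For $h\ge1$, this holds because it has a neighbor of lower height. For $h=0$, there are at most two such points, they are adjacent, and $\mathcal A$ is nonempty. The edges between heights $h$ and $h+1$ form a regular bipartite graph, which has a perfect matching. Each of its $M$ edges contains a boundary point: the upper endpoint if the lower one is in $\mathcal A$, and the lower endpoint otherwise.
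\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:count}]
We induct on $N$, the case $N=0$ being trivial. Suppose $x\ge1$. Conditioning on $\xi_N$ and using the induction hypothesis and Lemma~\ref{l:basic},
\[
G_{\bs w}(x)\le\tfrac12\big(F_{N-1}(x-w_N)+F_{N-1}(x+w_N)\big)\le F_N(x).
\]

Now suppose $0\le x<1$. Let $b=2^{-N}\binom N{\lfloor N/2\rfloor}$. The density of $S_N+U$ equals $b/2$ on $(0,1)$, and $G_{\bs w}(0)=F_N(0)=1/2$. The density of $S+U$ at $y$ is $\frac12\P(|S-y|\le1)$. It therefore suffices to show that $\P(|S-y|\le1)\ge b$ for $y\in(0,1)$.

By symmetry, the events $\mathcal A=\{S<y-1\}$ and $\{S>y+1\}$ each have probability at most $1/2$. If $\P(\mathcal A)\le1/2-b$, we are done. Otherwise, Lemma~\ref{l:harper} shows that the boundary of $\mathcal A$ has probability at least $b$. Changing one sign changes $S$ by at most $2$, so this boundary is contained in $\{|S-y|\le1\}$.
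\end{proof}

\subsection{Proof of Proposition~\ref{p:sum}}

\begin{proof}
If $w_i+w_j\le1$ for some $i\ne j$, condition on the product $\xi_i\xi_j$. This replaces the two weights by the single weight $w_i+w_j$ or $|w_i-w_j|$, and does not increase the sum. Repeating this step, we may assume that at most one weight is $1/2$ or smaller. Then $N\le2r+1$. If $N\le r$, Proposition~\ref{p:count} and Lemma~\ref{l:basic} give $G_{\bs w}(x)\le F_r(x)$. We therefore assume $N>r$.

Put $\eta_i=1-w_i$, $\lambda=\sum_i\eta_i$, and $\sigma^2=\sum_iw_i^2$. Since $w_i\eta_i\ge\eta_i/2$ with at most one exception,
\begin{equation}\label{e:sigma}
r/4\le\sigma^2\le r-(\lambda-1)/2 .
\end{equation}
To prove the uniform bound, it suffices to consider sequences along which $\lambda/\sqrt r$ has a limit in $[0,\infty]$.

\paragraph{Case I: the limit is positive.}
By \eqref{e:sigma}, for large $r$ we have
\[
\bar\Phi(x/\sqrt r)-\bar\Phi(x/\sigma)\ge c\lambda/r,
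\]
where $c>0$ depends only on $a$ and $b$. The two terms on the left approximate $F_r(x)$ and $G_{\bs w}(x)$. The errors are $O(r^{-1/2})$ by the Berry--Esseen theorem. If the limit is finite, they are $o(r^{-1/2})$ by Lemma~\ref{l:normal}. In either situation they are $o(\lambda/r)$, so eventually $G_{\bs w}(x)\le F_r(x)$.

\paragraph{Case II: the limit is zero.}
We may assume $x\ge\lambda+2$. Keeping $N$ and $\lambda$ fixed, let $\bs\eta$ vary over the whole polytope
\[
\mathcal P=\Big\{\bs\eta\in[0,1]^N:\sum_i\eta_i=\lambda\Big\}.
\]
We will write $G_{\bs w}(x)$ as a convex function on $\mathcal P$ plus a nearly constant one.

Let $H=\sum_i\xi_i$ and $Q=\sum_i\eta_i\xi_i$, so that $S=H-Q$ and $|Q|\le\lambda$. Write $p_y=\P(H=y)$ and $a_y=y-x-1$, and let $\E_y$ denote expectation given $H=y$. Integrating over $U$ gives
\[
2G_{\bs w}(x)=\E\big[(S-x+1)_+-(S-x-1)_+\big].
\]
Condition on $H$, and shift the index in the first term. This gives $G_{\bs w}(x)=K_1(\bs\eta)+K_2(\bs\eta)$, where
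\begin{align*}
K_1&=\frac12\sum_y(p_{y-2}-p_y)\,\E_{y-2}(a_y-Q)_+,\\
K_2&=\frac12\sum_yp_y\big[\E_{y-2}(a_y-Q)_+-\E_y(a_y-Q)_+\big].
\end{align*}
Only indices $y>x+1-\lambda\ge3$ contribute. For these, $p_{y-2}\ge p_y$. Since $Q$ is linear in $\bs\eta$, the function $K_1$ is convex on $\mathcal P$.

Take a uniformly random sign vector with $H=y$, and reverse one of its $(N+y)/2$ positive signs at random. The result is uniform on $\{H=y-2\}$, and reversing sign $i$ lowers $Q$ by $2\eta_i$. Therefore
\[
K_2=\E\bigg[\frac2{N+H}\sum_{i:\,\xi_i=1}\frac{(S-x-1+2\eta_i)_+-(S-x-1)_+}2\bigg],
\]
where an empty sum contributes zero. The $i$-th summand lies between $\eta_i\one\{S>x+1\}$ and $\eta_i\one\{S>x-1\}$. Also, $\sum_{i:\xi_i=1}\eta_i=(\lambda+Q)/2$. Hence $K_2$ lies between the two values of
\begin{equation}\label{e:K2}
\E\Big[\frac{\lambda+Q}{N+H}\,\one\{S>x'\}\Big],\qquad x'=x\pm1 .
\end{equation}

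We estimate \eqref{e:K2} uniformly on $\mathcal P$, where $N-2\lambda\le\var(S)\le N$. On the event $S>x'$, we have $H>0$. Replacing $N+H$ by $N$ thus changes \eqref{e:K2} by at most $2\lambda\E|H|/N^2\le2\lambda N^{-3/2}$. The Berry--Esseen theorem gives
\[
0\le\E\big[\xi_i\one\{S>x'\}\big]\le\P\big(|S-w_i\xi_i-x'|\le1\big)=O(N^{-1/2}),
\]
so $\E[Q\one\{S>x'\}]=O(\lambda N^{-1/2})$. Since $\lambda=o(\sqrt N)$, it also gives $\P(S>x')=\bar\Phi(x/\sqrt N)+O(N^{-1/2})$. We conclude that
\[
K_2(\bs\eta)=\frac\lambda N\,\bar\Phi\big(x/\sqrt N\big)+O(\lambda N^{-3/2})\qquad\text{uniformly on }\mathcal P .
\]

The convex function $K_1$ attains its maximum at a vertex of $\mathcal P$. Let $\bs w^*$ be the corresponding weights. All but at most one of them are $0$ or $1$, and their sum is $N-\lambda\le r$. So at most $r$ of them are nonzero. By Proposition~\ref{p:count} and Lemma~\ref{l:basic},
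\[
G_{\bs w}(x)\le G_{\bs w^*}(x)+O(\lambda N^{-3/2})\le F_r(x)+o(1/r).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:bounded}}

\begin{proof}
Let $w_i=|c_i|$, and note that $w_i\le1-|y_i(1)-y_i(0)|$. By \eqref{e:identity}, $X$ has the law of $n\tau+S+U$. If $\tau\le0$, then Proposition~\ref{p:count} gives
\[
\P\big(X>x_n(\alpha)\big)\le G_{\bs w}\big(x_n(\alpha)\big)\le\alpha .
\]

For the second claim, lowering $y_i(1)$ or raising $y_i(0)$ cannot increase $X$ under any assignment. We may therefore assume that $n\tau=k$. Then $\sum_iw_i\le n-k$, and by symmetry the probability of accepting is $G_{\bs w}(k-x_n(\alpha))$. Since $(k-x_n(\alpha))/\sqrt{n-k}\to h-z_\alpha>0$, Proposition~\ref{p:sum} bounds it by $1-\pi_{n,k}+o(1/n)$. The upper bound on the power of every experiment is \eqref{e:upper} with $j=0$, because binary tables are among those considered.
\end{proof}

\section{Proofs for Section~\ref{s:power}}\label{a:power}

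\subsection{Proof of Lemma~\ref{l:dispersed}}

\begin{proof}
The law of $W_{\bs v}$ depends only on $(u,e,d)$. If $e\ge3$, we may take $(v_{10},v_{01})=(e-1,1)$ in Lemma~\ref{l:ACL}. It shows that replacing $(u,e,d)$ by $(u+1,e-2,d+1)$ does not decrease the tails. We may thus assume $e=k$ and $u>d$. The difference $u-d$ is odd. It suffices to show that if $u-d\ge3$, then replacing $(u,e,d)$ by $(u-1,e,d+1)$ does not decrease $\P(W_{\bs v}\ge t)$ for odd $t\ge1$.

This replacement changes $c_i$ from $1$ to $-1$ for one subject. Give the other $n-1$ subjects independent fair signs, and let $J_1=\sum c_j\xi_j$ and $J_2=\sum\xi_j$, with both sums over these subjects. Put $s=t-1\ge0$. If $\xi_i=-1$, balance requires $J_2=1$, and $W_{\bs v}$ changes from $J_1-1$ to $J_1+1$. If $\xi_i=1$, balance requires $J_2=-1$, and the change is reversed. The change in the tail probability is therefore a positive multiple of
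\begin{equation}\label{e:change}
\P(J_1=s,\,J_2=1)-\P(J_1=s,\,J_2=-1).
\end{equation}

Pair each of the $d$ subjects having $c_j=-1$ with one having $c_j=1$. Each pair contributes $\pm2$ to one of $J_1,J_2$ and zero to the other. Condition on which pairs contribute to $J_1$, and let $a$ be their number. Then $(J_1,J_2)=(\zeta+\zeta_1,\ \zeta+\zeta_2)$ for independent variables
\[
\zeta\overset{d}{=}S_{u-d-1},\qquad \zeta_1\overset{d}{=}2S_a,\qquad \zeta_2\overset{d}{=}2S_{d-a}+S'_e ,
\]
where $S'_e$ is an independent copy of $S_e$.

Let $f$ and $g$ be the mass functions of $\zeta_1$ and $\zeta_2$. The function $f$ is symmetric and unimodal on one residue class modulo $4$, and vanishes elsewhere. Adding one sign to $2S_{d-a}$ gives a symmetric unimodal law on a lattice of spacing $2$, and adding further signs preserves this property. Since $e$ is odd, $g$ is symmetric and unimodal on the odd integers. Combining the terms $\zeta=z$ and $\zeta=-z$, the conditional version of \eqref{e:change} equals
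\[
\sum_{z>0}\P(\zeta=z)\big[f(s-z)-f(s+z)\big]\big[g(z-1)-g(z+1)\big].
\]
Only even $z$ occur, so $s-z\equiv s+z\pmod4$. Both brackets are nonnegative, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:power}}

\begin{proof}
Suppose the data satisfy $nT\ge t^*$. Any count vector $\bs v$ with $\tau(\bs v)=0$ has $e$ even. Changing one $c_i$ by one gives a count vector $\bs v'$ with $e$ odd and $|W_{\bs v}-W_{\bs v'}|\le1$. By Lemma~\ref{l:dispersed},
\[
p(\bs v)\le2\P(W_{\bs v}\ge t^*)\le2\P(W_{\bs v'}\ge t^*-1)\le2\P(W^{(1)}\ge t^*-1)<2\alpha .
\]
Hence $P(0)<2\alpha$. Since $T>0$, Lemma~\ref{l:interval} gives $\mathcal I_{2\alpha}\subset(0,1]$.

It remains to bound $\P(nT\le t^*-2)$. Lowering $y_i(1)$ or raising $y_i(0)$ cannot increase $T$, so we may assume $n\tau=k$. Then $v_{10}+v_{01}$ is odd and at least $k$. By symmetry and Lemma~\ref{l:dispersed},
\[
\P(nT\le t^*-2)=\P(W_{\bs v}\ge k+2-t^*)\le\P(W^{(k)}\ge k+2-t^*).\qedhere
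\]
\end{proof}

\subsection{Proof of Proposition~\ref{p:rare}}

\begin{proof}
By \eqref{e:variance} and \eqref{e:BE}, $\sqrt n(T-\tau)$ converges in law to $N(0,\sigma_p^2)$. The two limits therefore follow from the statement about the endpoints. The observed event rate in each arm tends to $p$ in probability, so it suffices to consider deterministic data with this property. Exchanging the outcome labels reflects the interval, so we may assume $p\le1/2$.

A possible table has $u/n\le p+o(1)$ and $d/n\le1-p+o(1)$. On $[0,p]\times[0,1-p]$, the concave function $(x,y)\mapsto x+y-(x-y)^2$ is maximized at
\[
x=p,\qquad y=\min(1-p,\ p+\tfrac12).
\]
Indeed, both partial derivatives are nonnegative there, and the second vanishes if $y<1-p$. The maximum is $V(p)$. Thus $\var(W_{\bs v})\le n(V(p)+o(1))$ for all possible tables.

Fix a small $\gamma>0$. For large $n$, every possible table with $\sqrt n\,|\tau(\bs v)-T|\ge z_\alpha\sqrt{V(p)}+\gamma$ has $p(\bs v)<2\alpha$. This follows from Chebyshev's inequality if $\var(W_{\bs v})\le\alpha\gamma^2n$, and from \eqref{e:BE} otherwise.

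Conversely, let $k=nT\pm\lfloor(z_\alpha\sqrt{V(p)}-\gamma)\sqrt n\rfloor$, which is $o(n)$. Choose nonnegative integers $v_{10}$ and $v_{01}$, both equal to $n(\frac14-p)_++o(n)$, with $v_{10}-v_{01}=k$. Give the pair $(1,1)$ to every subject with observed outcome $1$. Among subjects with outcome $0$, give $(1,0)$ to $v_{10}$ controls, $(0,1)$ to $v_{01}$ treated subjects, and $(0,0)$ to the rest. There are enough such subjects, since each arm contains $n(1-p)/2+o(n)$ of them. This table is possible, and $(u/n,d/n)$ tends to the maximizer above. By \eqref{e:BE}, its $p$-value eventually exceeds $2\alpha$. Letting $\gamma\to0$ finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{s:fast}}\label{a:fast}

\subsection{Proof of Lemma~\ref{l:interpolate}}

\begin{proof}
The threshold $t=|nT-n\tau(\bs v(i))|$ does not depend on $i$. Let the signs $\xi_j$ be independent, and set $J_1=\sum_jc_j\xi_j$ and $J_2=\sum_j\xi_j$. Then
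\[
p(\bs v)=\frac{\P(|J_1|\ge t,\ J_2=0)}{\P(J_2=0)},\qquad \P(J_2=0)\ge\frac1{n+1}.
\]
Expand the indicator of the event in the numerator as a discrete Fourier series on $\{-n,\dots,n\}^2$. It has $(2n+1)^2$ coefficients, which are real because the indicator is even, and are at most $1$ in absolute value. Taking expectations,
\begin{equation}\label{e:fourier}
p(\bs v)=\sum_{\theta,\phi}\kappa_{\theta,\phi}\cos^u(\phi+\theta)\cos^e(\phi)\cos^d(\phi-\theta),
\qquad\sum_{\theta,\phi}|\kappa_{\theta,\phi}|\le(2n+1)^3 .
\end{equation}
The coefficients depend only on $n$ and $t$.

Let $g(i)$ be one of the cosine products in \eqref{e:fourier}, evaluated at $\bs v(i)$. Each exponent is a nonnegative affine function of $i$. It is therefore either identically zero or positive for $0<i<\ell$. If a cosine with an exponent of the second kind vanishes, then $g=0$ on $B$, and we discard the term. Otherwise, since $\bs\Delta$ has even entries, $g(i)=g(0)\exp(-\lambda i)$ for some real $\lambda$. Use this formula to extend $g$ to $[0,\ell]$.

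We have $|g(0)|\le1$ and $|g(\ell)|\le1$. If $\lambda\ge0$, then $|g^{(D)}(x)|\le\lambda^D\exp(-\lambda x)\le D!/x^D$. If $\lambda<0$, the same bound holds with $\ell-x$ in place of $x$. By the remainder formula for polynomial interpolation, the interpolation error for $g$ on $B$ is at most
\[
\bigg(\frac{\operatorname{diam}B}{\operatorname{dist}(B,\{0,\ell\})}\bigg)^D\le2^{-D}.
\]
Interpolation is linear, so summing over the terms of \eqref{e:fourier} proves the lemma.
\end{proof}

We also need a bound for inexact values. For at most $D$ distinct integer nodes in an interval of length at most $n$, each Lagrange basis polynomial is bounded by $n^D$ on that interval. Hence
\begin{equation}\label{e:stable}
\text{errors of size $\gamma$ at the nodes change the interpolant by at most $Dn^D\gamma$.}
\end{equation}

\subsection{Proof of Lemma~\ref{l:evaluate}}

\begin{proof}
Let $f_r(i)=2^{-r}\binom ri$. Summing over the numbers $i$ and $l$ of treated subjects with $c_j=1$ and $c_j=-1$ gives
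\begin{equation}\label{e:sum}
\P(|W_{\bs v}|\ge t)=\frac1{f_n(m)}\sum_{i=0}^u\sum_{l=0}^df_u(i)f_d(l)f_e(m-i-l)\,\one\big\{|2(i-l)-u+d|\ge t\big\}.
\end{equation}
Each value $f_r(i)$ with $r\le n$ can be computed to within $2^{-b'}$ in time polynomial in $\log n$ and $b'$, by evaluating $\log\Gamma$ with Stirling's series \cite[Chapter 4]{BZ10}.

We approximate each $f_r$ by a piecewise polynomial. The case $r=0$ is trivial, so let $r\ge1$ and fix an integer $D\ge48$. By Hoeffding's inequality, $f_r(i)\le2^{-D}$ when $|i-r/2|>\sqrt{rD}$, and there we use zero. Divide the remaining integers into $O(\sqrt D)$ blocks of diameter at most $\sqrt r$. For every integer $i$,
\[
f_r(i)=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^r(\theta)\cos\big((2i-r)\theta\big)\,d\theta .
\]
As a function of real $i$, the right side has $D$-th derivative bounded by
\[
\max_\theta\,|2\theta|^D\exp(-r\theta^2/2)=(4D/r)^{D/2}\exp(-D/2).
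\]
Since $D!\ge D^D\exp(-D)$, interpolation at $D$ points of a block has error at most $(12/D)^{D/2}\le2^{-D}$. If a block has fewer than $D$ points, we interpolate at all of them. By \eqref{e:stable}, node values with $O(D\log n)$ bits give a total error of at most $2^{1-D}$.

Substitute these approximations into \eqref{e:sum}. There are at most $(n+1)^2$ terms and $f_n(m)\ge1/(n+1)$, so $D=b+O(\log n)$ gives the required accuracy. The result is a combination of $O(D^{3/2})$ sums of bivariate polynomials of degree less than $3D$. Each sum is over a region defined by integer bounds on $i$, $l$, $i+l$, and $i-l$. After splitting the range of $i$ into a bounded number of intervals, the limits for $l$ are affine functions of $i$ with integer coefficients. Both summations can then be done in closed form using the formulas for sums of powers. All degrees and bit lengths are polynomial in $D$ and $\log n$.
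\end{proof}

\subsection{Proof of Theorem~\ref{t:fast}}

\begin{proof}
We first compute $P(k)$ to within $\eps/2$ for a given $k$. Parametrize the count vectors with $n\tau=k$ by $a=v_{11}+v_{10}$ and $v_{10}$:
\[
\bs v=(a-v_{10},\ v_{10},\ v_{10}-k,\ n-a-v_{10}+k).
\]
By Lemma~\ref{l:possible}, possibility is equivalent to a bounded number of linear inequalities in $(a,v_{10})$, with coefficients in $\{-1,0,1\}$ and integer constant terms. For fixed $a$, the possible values of $v_{10}$ are consecutive. By Lemma~\ref{l:ACL}, the largest $p$-value occurs at the smallest or second smallest of them.

The smallest value is a maximum of boundedly many affine functions of $a$ with integer coefficients. Hence the tables to be considered form a bounded number of arithmetic progressions, which can be found with a bounded number of arithmetic operations. Splitting each according to the parity of $a$, we may assume that its common difference has even entries.

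Consider one progression, indexed by $0,\dots,\ell$ with $\ell\le n$. Evaluate its two endpoints to within $\eps/2$ using Lemma~\ref{l:evaluate}. Divide the remaining indices into $O(\log n)$ blocks as in Lemma~\ref{l:interpolate}, with lengths growing geometrically away from the endpoints. Let
\[
D=\big\lceil\log_2\big(4(2n+1)^3/\eps\big)\big\rceil .
\]
In each block, evaluate $D$ of the $p$-values, or all of them if there are fewer, to within $\eps/(4Dn^D)$. By Lemma~\ref{l:interpolate} and \eqref{e:stable}, the interpolating polynomial is within $\eps/2$ of every $p$-value in the block.

The maximum of a nonconstant polynomial over the integers of a block occurs at an endpoint or within distance one of a real root of its derivative. These roots can be located by Sturm sequences and bisection, in time polynomial in the degree and bit lengths. Taking the largest value found gives a number $\widehat P(k)$ with $|\widehat P(k)-P(k)|\le\eps/2$. This uses $O(\log n\,\log(n/\eps))$ evaluations.

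Accept $k$ if $\widehat P(k)\ge\alpha-\eps/2$, and reject it otherwise. An accepted value has $P(k)\ge\alpha-\eps$, and a rejected value has $P(k)<\alpha$. Start with $nT$ as an accepted value and $n+1$ as a rejected one. After $O(\log n)$ bisection steps, we obtain an accepted $k\ge nT$ such that $k+1$ is rejected. By Lemma~\ref{l:interval}, the number $k/n$ lies between the upper endpoints of $\mathcal I_\alpha$ and $\mathcal I_{\alpha-\eps}$. The lower endpoint is found in the same way.
\end{proof}

\end{document}
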